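# Exact $\ell_r$ norm scaling of minimum-$\ell_p$ interpolators for arbitrary targets, noise levels and overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear regression with isotropic Gaussian design and $p\in(1,2]$, we determine every norm $\|\widehat w_p\|_r$, $r\in[1,\infty]$, of the minimum-$\ell_p$ interpolator, including its leading constant. The result is non-asymptotic and uniform over all targets, all noise levels and all $d\ge\kappa n$, for any fixed $\kappa>1$. For $r\le p$ the relative error is of order $n^{-1/2}$, which is optimal. A two-term spike–bulk formula gives each norm with $r<\infty$ up to constants, and becomes exact as $d/n\to\infty$.

This sharpens, extends and corrects the scaling law of Zhang and Louis (2025). Label noise creates a second elbow. For a single spike with $d\asymp n$, their plateau threshold $r_\star=2(p-1)$ holds without noise, but any fixed noise level moves it to $r_\star=2$. The proof computes the exact density of the de-biased interpolator and shows that, outside an exponentially small set, it is at most a constant times a Gaussian density.

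## 1 Introduction

Parameter norms are a standard measure of the capacity of overparameterized predictors. To interpret such a measure one must know how it changes with the sample size, and this depends both on the norm that is measured and on the norm that training minimizes.

Zhang and Louis (2025) studied this question for the $\ell_r$ norms of the minimum-$\ell_p$ interpolator. They stated a law for $r\in[1,p]$, up to constant factors, with one elbow and a plateau threshold $2(p-1)$. Their argument replaces the dual optimum by a multiple of the label vector. Once the signal has been learned, however, the dual vector must still fit the noise, and the replacement can be wrong by a polynomial factor (Remark 3.3). We analyze the dual optimum itself.

*Our contributions:*

1. **Exact constants for the whole family.** For each $r\in[1,\infty]$, the norm $\|\widehat w_p\|_r$ concentrates in relative terms around a number determined by two scalar equations. No assumption is made on sparsity or signal-to-noise ratio, and $d$ has no upper bound.
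2. **A closed-form law with two elbows.** The norm splits into a shrunken copy of the target and a bulk that fits the remaining residual. This gives the plateau threshold as a function of the dimension and the noise.
3. **A Gaussian comparison for arbitrary events.** Every probability bound for a standard Gaussian vector transfers to the de-biased interpolator, at the cost of a constant factor and an additive $Ce^{-cn}$.

**Implications for practice.** A norm-based proxy need not be monotone in the sample size. At fixed $d$, one and the same norm can rise, fall, level off and rise again.

## 2 Related work

**Norms of interpolators.** The closest work is Zhang and Louis (2025), from which we take the question, the spike/bulk terminology and the canonical targets. Koehler et al. (2021) and Donhauser et al. (2022) bound the minimized norm, the case $r=p$. Dokmanić and Gribonval (2019) obtain the Frobenius norm of $\ell_p$-minimal generalized inverses, which corresponds to $r=2$, pure noise and $d\asymp n$. For $p=2$, Han and Xu (2023) give a distributional description and weighted $\ell_r$ risks under general covariance.

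**Proportional asymptotics.** Our equations (2) are a finite-sample version of known fixed-point equations. See Weng et al. (2018) for bridge regression, Li and Wei (2021) for $p=1$, and Varma and Hassibi (2025) and Kur et al. (2026) for general interpolators. These works let $d/n$ converge and require a limiting distribution for the coordinates of the target. Their results describe averages over coordinates, whereas for sparse targets or large $r$ a few coordinates can carry the norm.

**Risk when $d\gg n$.** Donhauser et al. (2022) prove matching risk bounds for $w^\star=e_1$, $\sigma\asymp1$ and, up to logarithms, $n\ll d\ll n^{q/2}$, where $q=p/(p-1)$. Kur and Bizeul (2026), Barzilai and Shamir (2026) and Adamczak et al. (2026) study the risk under non-Gaussian designs, which we do not treat. The idea that an interpolator shrinks the signal as a regularized estimator would is developed by Kur and Pathak (2026) and Adamczak et al. (2026). Our program (3) is a deterministic form of it with an exact constant. To our knowledge, for $p<2$ no earlier result determines the family of norms uniformly over targets and aspect ratios.

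**Proof techniques.** Approximate normality of de-biased estimators is a familiar theme (Miolane and Montanari, 2021; Bellec and Zhang, 2023). Exact densities have been derived from optimality conditions for the Lasso (Zhou, 2014). Kur and Pathak (2026) use Fleury's exact law for facets of Gaussian polytopes to study $p=1$. Asgari et al. (2025) apply the Kac–Rice formula to empirical risk minimization. We evaluate that formula exactly and compare the result with a Gaussian density. The convex program in Lemma A.1 is a variant of the auxiliary problem of the Gaussian min–max theorem (Thrampoulidis et al., 2015), although we do not use that theorem.

## 3 The family of norms of the minimum-$\ell_p$ interpolator

**Data and settings.** Fix $p\in(1,2]$ and $\kappa>1$, and put $q=p/(p-1)$. Let $d\ge\kappa n$, let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries, and let $Y=Xw^\star+\xi$ with independent noise $\xi\sim\mathcal N(0,\sigma^2I_n)$. The target $w^\star\in\mathbb R^d$ and the level $\sigma\ge0$ are arbitrary, but not both zero. We study
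$$\widehat w_p=\arg\min\{\|w\|_p: Xw=Y\}.$$

Throughout, $Z\sim\mathcal N(0,1)$, $g\sim\mathcal N(0,I_d)$ and $m_t=\mathbb E|Z|^t$. The constants $c,C$, and those in $\asymp$, $\lesssim$ and $O(\cdot)$, depend only on $(p,\kappa,r)$. "W.h.p." means with probability tending to one as $n\to\infty$, uniformly in $(d,w^\star,\sigma)$. Scalar functions act on vectors coordinatewise.

Let $\psi(x)=\operatorname{sgn}(x)|x|^{q-1}$. For $\varepsilon>0$, each $y\in\mathbb R$ splits uniquely as
$$y=\zeta_\varepsilon(y)+\eta_\varepsilon(y),\qquad \eta_\varepsilon(y)=\varepsilon\,\psi(\zeta_\varepsilon(y)).\tag{1}$$
Thus $\eta_\varepsilon$ is the proximal map of $\varepsilon^{1-p}|\cdot|^p/p$. By Lemma A.4, the equations
$$n\tau^2=\sigma^2+\mathbb E\big\|\tau\eta_\varepsilon(w^\star/\tau+g)-w^\star\big\|_2^2,\qquad n=\sum_{j=1}^d\mathbb E\,\eta_\varepsilon'(w_j^\star/\tau+Z)\tag{2}$$
have a unique positive solution $(\tau_\star,\varepsilon_\star)$. Define
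$$N_r=\tau_\star\Big(\sum_{j}\mathbb E\big|\eta_{\varepsilon_\star}(w_j^\star/\tau_\star+Z)\big|^r\Big)^{1/r}\quad(r<\infty),\qquad N_\infty=\tau_\star\,\eta_{\varepsilon_\star}\big(\mathbb E\|w^\star/\tau_\star+g\|_\infty\big).$$

The closed form uses the *elbow* $n_\star=(m_qd)^{2/q}$, the *shrunken target* $\bar w$ and the *residual level* $\rho$:
$$\bar w=\arg\min_w\Big\{\big(\sigma^2+\|w-w^\star\|_2^2\big)^{p/2}+\Big(\frac{n_\star}{n}\Big)^{p/2}\|w\|_p^p\Big\},\qquad \rho^2=\sigma^2+\|\bar w-w^\star\|_2^2.\tag{3}$$

### 3.1 Main theorem

**Theorem 3.1 (exact $\ell_r$ scaling).** Fix $r\in[1,\infty]$. The following hold for all $n\ge1$, all $d\ge\kappa n$ and all $(w^\star,\sigma)\ne0$.

**(a) Concentration.** For $0<x\le1$,
$$\mathbb P\Big(\Big|\frac{\|\widehat w_p\|_r}{N_r}-1\Big|>x\Big)\le Ce^{-cx^2/\delta_r^2},\qquad 
\delta_r=\begin{cases}n^{-1/2},&r\le p,\\ n^{-1/2}+d^{-(p-1)/r},&p<r<\infty,\\ n^{-1/2}+(\log d)^{-1/2},&r=\infty.\end{cases}$$

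**(b) Spike–bulk formula.** For $r<\infty$, let
$$\bar N_r=\Big[\ \underbrace{\|\bar w\|_r^r}_{\text{spike}}+\underbrace{m_{(q-1)r}\,d\,\Big(\frac{\rho\sqrt n}{m_q\,d}\Big)^r}_{\text{bulk}}\ \Big]^{1/r}.\tag{4}$$
Then $|\log(N_r/\bar N_r)|\le C(n/d)^{(p-1)/(2r)}$. In particular $N_r\asymp\bar N_r$ always, and $N_r/\bar N_r\to1$ as $d/n\to\infty$. For the sup norm,
$$N_\infty\asymp\|\bar w\|_\infty+\frac{\rho}{\sqrt n}\min\Big\{\sqrt{\log d},\ \frac nd(\log d)^{(q-1)/2}\Big\}.$$

**(c) Explicit orders.** With $L=(n_\star/n)^{q/2}$,
$$\rho\asymp\sigma+\min_{S\subset[d]}\Big\{L\,\|w_S^\star\|_{2(p-1)}+\|w^\star_{S^c}\|_2\Big\},\qquad |\bar w_j|\asymp\min\Big\{|w_j^\star|,\ \frac{|w_j^\star|^{q-1}}{L\rho^{\,q-2}}\Big\}.$$
Here $\|w\|_t=(\sum_j|w_j|^t)^{1/t}$ also when $t<1$.

Part (a) rests on the following description of the whole vector.

**Theorem 3.2 (Gaussian comparison).** There are random $\hat\tau,\hat\varepsilon>0$ and $\hat z\in\mathbb R^d$ such that, almost surely,
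$$\widehat w_p=\hat\tau\,\eta_{\hat\varepsilon}(w^\star/\hat\tau+\hat z).\tag{5}$$
With $\hat\theta=(\log(\tau_\star/\hat\tau),\log(\hat\varepsilon/\varepsilon_\star))$, for every Borel set $A$ and every $0<x\le1$,
$$\mathbb P(\hat z\in A)\le C\,\mathbb P(g\in A)+Ce^{-cn},\qquad \mathbb P(|\hat\theta|>x)\le Ce^{-cnx^2}.\tag{6}$$

**Remark 3.3 (correction to the earlier law).** Take $p<2$, $w^\star=e_1$, a fixed $\sigma>0$ and $d\asymp n$. Theorem 3.1 of Zhang and Louis (2025) asserts $\|\widehat w_p\|_p\asymp1$, whereas (4) gives $n^{1/p-1/2}$.

The growth can be checked directly. Let $\lambda_0$ be the unit vector along the component of $Y$ orthogonal to the first column of $X$. Then $\langle\lambda_0,Y\rangle\asymp\sigma\sqrt n$ w.h.p. The vector $X^\top\lambda_0$ has one zero entry and $d-1$ independent standard normal entries. By Hölder's inequality, w.h.p. every interpolator satisfies
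$$\|w\|_p\ge\langle\lambda_0,Y\rangle/\|X^\top\lambda_0\|_q\gtrsim\sigma\sqrt n\,d^{-1/q}.$$
The step that fails is the upper bound on the dual optimum in their "Ray controls" lemma. It compares two quantities that have only been bounded above by a common third one.

**Remark 3.4 (optimality for $r\le p$).** If $w^\star=0$, then $\|\widehat w_p\|_r$ equals $\|Y\|_2$ times an independent factor, and $\log\|Y\|_2$ has density at most $C\sqrt n$. So no deterministic prediction has relative error $o(n^{-1/2})$.

*Proof sketch.* The KKT conditions give (5). The Kac–Rice formula gives the density of $\hat z$ relative to a Gaussian vector. This density is of order $\sqrt n$ times a weighted probability that a sum of independent Bernoulli variables equals $n$. The sum typically has variance of order $n$, so the density is bounded.

The pair $(\hat\tau,\hat\varepsilon)$ solves an empirical version of (2). In suitable coordinates the Jacobian of (2) has a sign pattern that makes it uniformly invertible, which locates the pair. Gaussian concentration then gives (a). Parts (b) and (c) are deterministic. Complete proofs are in Appendix A.

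## 4 Corollaries for canonical targets

In this section $r<\infty$, $\|w^\star\|_2=1$ and $0\le\sigma\le1$.

### 4.1 Single spike

**Corollary 4.1.** For $w^\star=e_1$, w.h.p.,
$$\|\widehat w_p\|_r\asymp\begin{cases}(n/n_\star)^{q/2}+d^{\frac1r-1}n^{1/2},& n\le n_\star&\text{(bulk-dominated)},\\[2pt] 1+d^{\frac1r}\,n^{-\frac1{2(p-1)}},& n_\star\le n\le n_\star\sigma^{-2/q}&\text{(spike-dominated)},\\[2pt] 1+\sigma\, d^{\frac1r-1}n^{1/2},& n\ge n_\star\sigma^{-2/q}&\text{(noise-dominated)}.\end{cases}$$
Suppose further that $d\asymp n^\nu$ with $1\le\nu<q/2$, and $\sigma\asymp n^{-\gamma}$ with $\gamma\in[0,\infty]$, where $\gamma=\infty$ means $\sigma=0$. Then, w.h.p. and with constants also depending on those in these two relations,
$$\|\widehat w_p\|_r\asymp1+d^{\frac1r-\frac1{r_\star}},\qquad r_\star=\max\Big\{2\nu(p-1),\ \frac{2\nu}{2\nu+2\gamma-1}\Big\}.$$

**Interpretation.** The middle regime is the one found by Zhang and Louis. It ends at a second elbow, where the unlearned part of the signal drops below the noise. For $d\asymp n$, the threshold is $2(p-1)$ when $\sigma=0$, and it is $2$ when $\sigma>0$ is fixed. In the latter case no norm with $r\le p<2$ plateaus.

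### 4.2 Flat support

**Corollary 4.2.** Let $w^\star$ have $s$ nonzero entries $\pm s^{-1/2}$, for any $1\le s\le d$, and put $n_s=n_\star s^{1-2/q}$. Then w.h.p.
$$\|\widehat w_p\|_r\asymp s^{\frac1r-\frac12}\min\{1,(n/n_s)^{q/2}\}+\big(\sigma+\min\{1,(n_s/n)^{q/2}\}\big)\,d^{\frac1r-1}n^{1/2}.$$
If $\sigma=0$, $n\to\infty$ and $d/n\to\infty$, then
$$\|\widehat w_p\|_r=(1+o_{\mathbb P}(1))\,\frac{s^{\frac1r-\frac12}}{1+(n_s/n)^{q/2}}\Big[1+m_{(q-1)r}\frac ds\Big(\frac sn\Big)^{(q-1)r/2}\Big]^{1/r}.$$

**Comparison across targets.** Spreading the signal over $s$ coordinates delays both elbows by the factor $s^{1-2/q}$. For $r<p$, the norm at the first elbow exceeds $\|w^\star\|_r$ by a factor of order $(d/s)^{1/r-1/p}$. At fixed $d$, the bulk term then decreases until the second elbow and afterwards grows like $n^{1/2}$.

## 5 Conclusion and discussion

Theorem 3.1 determines each $\ell_r$ norm of the minimum-$\ell_p$ interpolator to leading order, for every target and noise level.

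**Intuition behind the two elbows.** The interpolator keeps a part $\bar w$ of the signal and treats the rest as additional noise. It fits the combined residual, of level $\rho$, with about $d$ coordinates of size $\rho\sqrt n/d$. The residual starts to fall at the first elbow and reaches its floor $\sigma$ at the second.

**Scope and limitations.** The design is isotropic Gaussian, and the constants are not uniform as $p\downarrow1$ or $\kappa\downarrow1$. We do not claim that $\delta_r$ for $r>p$, or the exponent in (b), is optimal.

**Future directions.** Zhang and Louis observe similar curves empirically for diagonal linear networks. Our density computation relies on separability and convexity rather than on the power law. A theorem for those networks would need a replacement for the scalar estimates of Lemma A.3.

## References

- R. Adamczak, G. Lecué, Z. Shang, M. Strzelecka (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
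- K. Asgari, A. Montanari, B. Saeed (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint.
- J.-M. Azaïs, M. Wschebor (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.
- D. Barzilai, O. Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- P. Bellec, C.-H. Zhang (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*
- I. Dokmanić, R. Gribonval (2019). Concentration of the Frobenius norm of generalized matrix inverses. arXiv:1810.07921.
- K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang (2022). Fast rates for noisy interpolation require rethinking the effects of inductive bias. arXiv:2203.03597.
- Q. Han, X. Xu (2023). The distribution of ridgeless least squares interpolators. arXiv:2307.02044.
- F. Koehler, L. Zhou, D. Sutherland, N. Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. arXiv:2106.09276.
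- G. Kur, P. Bizeul (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.
- G. Kur, R. Pathak (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
- G. Kur, I. Rugina, C. Dominé, M. Mondelli (2026). Grokking through the lens of minimum-norm interpolation. arXiv:2609.38453.
- Y. Li, Y. Wei (2021). Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502.
- L. Miolane, A. Montanari (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*
- C. Thrampoulidis, S. Oymak, B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT.*
- K. N. Varma, B. Hassibi (2025). Optimal implicit bias in linear regression. arXiv:2506.17187.
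- H. Weng, A. Maleki, L. Zheng (2018). Overcoming the limitations of phase transition by higher order analysis of regularization techniques. *Ann. Statist.*
- S. Zhang, A. Louis (2025). Closed-form $\ell_r$ norm scaling with data for overparameterized linear regression and diagonal linear networks under $\ell_p$ bias. arXiv:2509.21181.
- Q. Zhou (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.*

## Appendix A. Minimum-$\ell_p$ interpolator with arbitrary ground truth

### A.1 Key lemmas and proof outline

**Roadmap.** Lemmas A.1 and A.2 give the exact law of $\hat z$. Lemmas A.3 and A.4 analyze equations (2), and Lemma A.5 solves their empirical version. Besides Gaussian concentration, Bernstein's inequality, Morrey's inequality and Brouwer's theorem, we use one cited result.

**Kac–Rice formula** (Azaïs and Wschebor, 2009, Theorem 6.2). Let $\mathcal K$ be an $\mathbb R^m$-valued Gaussian field on an open subset of $\mathbb R^m$, with $C^1$ paths. Suppose each $\mathcal K(t)$ is nondegenerate, with density $\pi_t$, and that almost surely $\det\mathcal K'\ne0$ at every zero. Then the expected number of zeros in a Borel set $A$ is
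$$\int_A\mathbb E\big[|\det\mathcal K'(t)|\ \big|\ \mathcal K(t)=0\big]\,\pi_t(0)\,dt.$$

#### A.1.1 Dual problem and KKT

Write $\widehat w=\widehat w_p$ and $f(w)=\|w\|_p^p/p$, so that $\nabla f=\psi^{-1}$. Almost surely $X$ has rank $n$ and $Y\ne0$. The system
$$Xw=Y,\qquad\nabla f(w)=X^\top\lambda$$
then has exactly one solution $(\widehat w,\hat\lambda)$, and $\hat\lambda\ne0$.

Write $\xi=\sigma\xi_0$ with $\xi_0$ standard Gaussian. Let $\widetilde X=[-\xi_0,\,X]$, with columns indexed by $0,\dots,d$, and let $v(w)=(\sigma,\,w-w^\star)$. Then $\widetilde Xv(w)=Xw-Y$. Set
$$\hat\tau=\frac{\|v(\widehat w)\|_2}{\sqrt n},\qquad\hat\varepsilon=\frac{\|\hat\lambda\|_2^{q-1}}{\hat\tau},\qquad\hat z=\frac{v(\widehat w)}{\hat\tau}+\frac{\widetilde X^\top\hat\lambda}{\|\hat\lambda\|_2}\in\mathbb R^{d+1}.$$
The vector in Theorem 3.2 is $\hat z$ without coordinate $0$. We have $\hat\tau>0$ a.s. even when $\sigma=0$, because the fixed nonzero vector $\nabla f(w^\star)$ is a.s. not in the row space of $X$.

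For $j\ge1$, put $\hat b_j=(X^\top\hat\lambda)_j/\|\hat\lambda\|_2$. Then $\widehat w_j/\hat\tau=\hat\varepsilon\psi(\hat b_j)$ and $\hat b_j+\widehat w_j/\hat\tau=w_j^\star/\hat\tau+\hat z_j$. Comparing with (1) proves (5).

Suppose $\sigma>0$. For $w\in\mathbb R^d$ and $\beta>0$, define
$$\tau=\frac{\|v(w)\|_2}{\sqrt n},\quad u=\frac{v(w)}\tau,\quad b=\frac1\beta\Big(-\frac{\langle\nabla f(w),w-w^\star\rangle}{\sigma},\ \nabla f(w)\Big),\quad T(w,\beta)=u+b.\tag{7}$$
Thus $\|u\|_2^2=n$ and $\langle u,b\rangle=0$. Since $\widetilde X^\top\hat\lambda$ is orthogonal to $v(\widehat w)$, we have $\hat z=T(\widehat w,\|\hat\lambda\|_2)$.

For arbitrary $\sigma\ge0$, $\tau,\varepsilon>0$ and $z\in\mathbb R^{d+1}$, let
$$U(\tau,\varepsilon,z)=\big(\sigma/\tau,\ \eta_\varepsilon(w^\star/\tau+z_{1:d})-w^\star/\tau\big).$$
The empirical version of (2) is
$$\|U\|_2^2=n,\qquad\langle z,U\rangle=n.\tag{8}$$

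**Lemma A.1 (change of variables).** Let $\sigma>0$ and $\Omega=(\mathbb R\setminus\{0\})^d\times(0,\infty)$. Then $(\widehat w,\|\hat\lambda\|_2)\in\Omega$ a.s., and $T$ is injective on $\Omega$. If $z=T(w,\beta)$ with $(w,\beta)\in\Omega$, then any solution of (8) equals $(\tau,\beta^{q-1}/\tau)$, with $\tau$ as in (7).

*Proof.* Given $X$, the event $\widehat w_j=0$ places $Y$ in the image of a hyperplane under the $C^1$ map $\lambda\mapsto X\psi(X^\top\lambda)$. This image is Lebesgue-null and $Y$ has a conditional density. This proves the first claim.

Let $z=T(w,\beta)$ for some $w\in\mathbb R^d$ and $\beta>0$. Consider the convex program
$$\min_{w'} f(w')\quad\text{subject to}\quad\sqrt n\,\|v(w')\|_2-\langle z,v(w')\rangle\le0.$$
At $w$ the constraint is active, and its gradient is $(u-z)_{1:d}=-\nabla f(w)/\beta$. So $w$ is a minimizer, and it is unique by strict convexity. Hence $z$ determines $w$, and it determines $\beta$ when $w\ne0$.

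Finally, let $(\tau',\varepsilon')$ solve (8). Put $w'=\tau'\eta_{\varepsilon'}(w^\star/\tau'+z_{1:d})$ and $\beta'=(\tau'\varepsilon')^{p-1}$. Then $U=v(w')/\tau'$ has squared norm $n$, $(z-U)_{1:d}=\nabla f(w')/\beta'$, and $z-U$ is orthogonal to $U$. Therefore $z=T(w',\beta')$, and so $(w',\beta')=(w,\beta)$. ∎

#### A.1.2 The exact density

Write $J_\varepsilon=\eta_\varepsilon'$. For $(w,\beta)\in\Omega$, let $z=T(w,\beta)$, $\varepsilon=\beta^{q-1}/\tau$ and $H_j=(p-1)|w_j|^{p-2}$. Put
$$J_0=0,\qquad J_j=\frac1{1+\tau H_j/\beta}=J_\varepsilon(w_j^\star/\tau+z_j)\quad(j\ge1).$$
The second expression follows from $\beta/(\tau H_j)=\varepsilon\psi'(b_j)$. For $x\in[0,1]^{d+1}$, define $Q=Q_1Q_2+Q_3^2$, where
$$Q_1(x)=\sum_{j=0}^dx_jb_j^2,\qquad Q_2(x)=\sum_{j=0}^d(1-x_j)u_j^2,\qquad Q_3(x)=\sum_{j=0}^dx_jb_ju_j.$$

**Lemma A.2 (density of $\hat z$).** Let $\sigma>0$. The law of $\hat z$ has a density $\mathcal L$ with respect to $\mathcal N(0,I_{d+1})$. It vanishes outside $T(\Omega)$, and on $T(\Omega)$
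$$\mathcal L(z)=c_n\,\frac{\mathbb E\big[Q(B)\mathbf 1\{\sum_jB_j=n\}\big]}{Q(J)},\qquad c_n=\sqrt{2n}\Big(\frac{2e}n\Big)^{n/2}\Gamma\Big(\frac{n+1}2\Big),$$
where the $B_j$ are independent Bernoulli$(J_j)$ variables. Moreover,
$$\mathcal L(z)\le C\sqrt{\frac n{1+V}},\qquad V=\sum_jJ_j(1-J_j).\tag{9}$$

*Proof.* **Step 1: density of $(\widehat w,\|\hat\lambda\|_2)$.** Consider the Gaussian field
$$\mathcal K(w,\lambda)=\big(X^\top\lambda-\nabla f(w),\ \widetilde Xv(w)\big)$$
on the set where $\lambda\ne0$ and all $w_j\ne0$. Write $\beta=\|\lambda\|_2$ and $H=\operatorname{diag}(H_j)$. By the Schur complement and Cauchy–Binet formulas,
$$|\det\mathcal K'|=\det H\,\det(XH^{-1}X^\top)=\sum_{S\subset[d],\,|S|=n}(\det X_S)^2\prod_{j\in[d]\setminus S}H_j.$$
This is positive everywhere when $X$ has rank $n$.

We have $\widetilde Xv(w)\sim\mathcal N(0,n\tau^2I_n)$. Given this vector, $X^\top\lambda$ has covariance $\beta^2(I-u_{1:d}u_{1:d}^\top/n)$, and it is centered when the vector is zero. The matrix in parentheses has determinant $u_0^2/n$ and inverse $I+u_{1:d}u_{1:d}^\top/u_0^2$. Hence $\mathcal K(w,\lambda)$ is nondegenerate, and its density at zero is
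$$(2\pi)^{-(n+d)/2}(\sqrt n\,\tau)^{1-n}\beta^{-d}\sigma^{-1}e^{-\|b\|_2^2/2}.$$

The condition $\mathcal K=0$ is equivalent to $\widetilde Xu=0$ and $\widetilde X^\top\lambda=\beta b$. Apply an orthogonal map of $\mathbb R^n$ so that $\lambda=\beta e_1$; this leaves $(\det X_S)^2$ unchanged. Conditionally, the first row of $\widetilde X$ is $b$, and the other rows are i.i.d. $\mathcal N(0,I-uu^\top/n)$.

An $n\times n$ matrix with first row $a$ and standard Gaussian remaining rows has mean squared determinant $(n-1)!\,\|a\|_2^2$. Whitening with $\Sigma_S=I-u_Su_S^\top/n$ therefore gives
$$\mathbb E\big[(\det X_S)^2\mid\mathcal K=0\big]=(n-1)!\,\det\Sigma_S\cdot b_S^\top\Sigma_S^{-1}b_S=\frac{(n-1)!}n\,Q(\mathbf 1_S).$$
Since $H_j=(\beta/\tau)(1-J_j)/J_j$, we also have
$$\prod_{j\in[d]\setminus S}H_j=(\beta/\tau)^{d-n}\,\frac{\mathbb P(B=\mathbf 1_S)}{\prod_{j\ge1}J_j}.$$

By Lemma A.1, the field has exactly one zero a.s. Apply the Kac–Rice formula and integrate over the direction of $\lambda$. The density of $(\widehat w,\|\hat\lambda\|_2)$ on $\Omega$ is
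$$\frac{|\mathbb S^{n-1}|\,(n-1)!\,n^{(1-n)/2}}{(2\pi)^{(n+d)/2}}\,e^{-\|b\|_2^2/2}\ \Pi\ \mathbb E\big[Q(B)\mathbf 1\{\textstyle\sum_jB_j=n\}\big],\qquad\Pi=\dfrac{\tau^{1-d}}{n\sigma\beta\prod_{j\ge1}J_j}.\tag{10}$$

**Step 2: Jacobian of $T$.** Treat $\tau$ as a free variable in $u=v(w)/\tau$ and $z=u+b$, and put $h=\|u\|_2^2/2$. On $\{h=n/2\}$ we have $\partial_\tau h=-n/\tau$, so
$$|\det T'|=\frac\tau n\,\Big|\det\frac{\partial(z,h)}{\partial(w,\beta,\tau)}\Big|.$$
The block $\partial z_{1:d}/\partial w$ is diagonal with entries $1/(\tau J_j)$. Its Schur complement is the derivative of $(z_0,h)$ in $(\beta,\tau)$ with $z_{1:d}$ held fixed. For such variations,
$$du_j=J_jb_j\,d\log\beta-(1-J_j)u_j\,d\log\tau\qquad(0\le j\le d).$$
Using $\langle u,b\rangle=0$, and evaluating each $Q_i$ at $J$, we obtain
$$dh=Q_3\,d\log\beta-Q_2\,d\log\tau,\qquad\langle b,du\rangle=Q_1\,d\log\beta+Q_3\,d\log\tau.$$
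Differentiating $\langle u,z-u\rangle=0$ gives $u_0\,dz_0=dh-\langle b,du\rangle$. The Schur complement thus has absolute determinant $Q(J)/(u_0\beta\tau)=Q(J)/(\sigma\beta)$. It follows that $|\det T'|=\Pi\,Q(J)$, which is positive because $Q_1(J)>0$ and $Q_2(J)\ge u_0^2$.

By Lemma A.1, $T$ is a diffeomorphism from $\Omega$ onto its image. Divide (10) by $\Pi\,Q(J)$ and use $\|z\|_2^2=n+\|b\|_2^2$. This gives the formula for $\mathcal L$ with
$$c_n=|\mathbb S^{n-1}|(2\pi n)^{(1-n)/2}(n-1)!\,e^{n/2}.$$
The duplication formula turns this into the stated constant, and Stirling's formula gives $c_n\le C\sqrt n$.

**Step 3: the bound (9).** Write $B_j-J_j=B_j(1-J_j)-J_j(1-B_j)$ in $Q_3(B)-Q_3(J)$ and apply Cauchy–Schwarz to both sums. This yields
$$Q(B)\le Q_1(B)Q_2(B)+3\big[Q_3(J)^2+Q_1(B)Q_2(J)+Q_1(J)Q_2(B)\big].$$
Since $B_j(1-B_j)=0$, the right side has mean at most $7Q(J)$. It is a sum of nonnegative terms, each involving at most two of the $B_j$.

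After deleting any two variables, the characteristic function of $\sum_jB_j$ has modulus at most $\exp(-(2V-1)_+\sin^2(t/2))$. By Fourier inversion, its atoms are at most $C/\sqrt{1+V}$. Conditioning on the two variables in each term gives
$$\mathbb E\big[Q(B)\mathbf 1\{\textstyle\sum_jB_j=n\}\big]\le CQ(J)/\sqrt{1+V}.\qquad∎$$

#### A.1.3 Scalar estimates

We drop the subscript $\varepsilon$. From here on $J$ denotes the function $\eta'$. Put
$$\dot\eta=\varepsilon\partial_\varepsilon\eta,\qquad\bar J(\mu,z)=\max_{|y-\mu|\le|z|}J(y),\qquad\omega(\mu)=\varepsilon+\min\{1,\varepsilon^{2/q}\zeta(\mu)^2\}.$$

**Lemma A.3 (the proximal map).** The functions $\eta$ and $\zeta$ are odd, increasing and 1-Lipschitz. For $y\ne0$ and $\mu,z\in\mathbb R$:

1. $|\eta|\asymp\min\{|y|,\varepsilon|y|^{q-1}\}$ and $|\zeta|\asymp\min\{|y|,(|y|/\varepsilon)^{p-1}\}$.
2. $J/(1-J)=(q-1)\varepsilon|\zeta|^{q-2}$. The function $J$ is even and nondecreasing in $|y|$, and it increases from $0$ to $1$ with $\varepsilon$.
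3. $p-1\le y\zeta'/\zeta\le1$ and $0\le yJ'\le(q-2)J$.
4. $\dot\eta=(p-1)J\zeta$ and $(p-1)J(1-J)\le\partial_y\dot\eta\le J$.
5. $\bar J(\mu,z)\le C\omega(\mu)(1+|z|)^{q-2}$.
6. $|\mu|\,(1-J(\mu+z))\le|\zeta(\mu)|+2|z|$.

*Proof.* The two summands in (1) have the sign of $y$, and one of them has modulus at least $|y|/2$. This gives item 1. Differentiating (1) gives
$$\zeta'=1-J=\frac{\zeta}{\zeta+(q-1)\eta},\qquad J'=(q-2)J(1-J)\frac{\zeta'}\zeta,$$
$$\dot\eta=(p-1)J\zeta,\qquad\varepsilon\partial_\varepsilon J=\partial_y\dot\eta=J(1-J)\big(1-(2-p)J\big).$$
Items 2–4 follow.

For item 5, let $a=\max\{1,|\zeta(\mu)|\}$. If $|y-\mu|\le|z|$, then $|\zeta(y)|\le a(1+|z|)$. By item 2,
$$J(y)\le C\min\{1,\varepsilon a^{q-2}\}(1+|z|)^{q-2}.$$
The minimum is at most $\varepsilon$ when $a=1$, and it is always at most $(\varepsilon a^{q-2})^{2/q}\le\varepsilon^{2/q}a^2$.

For item 6, item 3 bounds the left side by $|\zeta(\mu+z)|+|z|$. ∎

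Two consequences will be used repeatedly. By items 3 and 4,
$$\text{multiplying }y\text{ or }\varepsilon\text{ by }e^t\text{ multiplies }\zeta\text{ and }\eta\text{ by }e^{O(|t|)}.\tag{11}$$
By items 1 and 2, if $\varepsilon\le C$ and $K\ge1$ is a constant, then
$$|\zeta(y)|\asymp|y|\ \text{ for }|y|\le K,\qquad J\asymp\varepsilon\ \text{ and }\ 1-J\asymp1\ \text{ on }[1,K].\tag{12}$$

#### A.1.4 The fixed point

Let $\sigma\ge0$, $z\sim\mathcal N(0,I_{d+1})$ and $\mu=w^\star/\tau$. Define the following functions of $(\tau,\varepsilon)$:
$$D=\mathbb E\langle z,U\rangle=\sum_j\mathbb EJ(\mu_j+Z),\qquad M=\|U(\tau,\varepsilon,0)\|_2^2=\frac{\sigma^2}{\tau^2}+\sum_j\zeta(\mu_j)^2,$$
$$W=\mathbb E\|U\|_2^2-2D+d=\frac{\sigma^2}{\tau^2}+\sum_j\mathbb E\zeta(\mu_j+Z)^2.$$
Equations (2) are equivalent to $D=n$ and $W=d-n$.

**Lemma A.4 (uniform nondegeneracy).** Equations (2) have a unique positive solution. Write $(\tau,\varepsilon)=(\tau_\star e^{-\theta_1},\varepsilon_\star e^{\theta_2})$. Uniformly over $|\theta|\le1$,
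$$\varepsilon\asymp n/d,\qquad M\asymp n,\qquad\sum_j\omega(\mu_j)\le Cn,\tag{13}$$
$$\partial_1W\asymp n,\qquad\partial_2D\asymp n,\qquad0\le-\partial_2W\le Cn,\qquad0\le\partial_1D\le Cn.\tag{14}$$
There is also a set $I_0$ of at least $d/2$ indices, not depending on $\theta$, on which $|\mu_j|\le C$.

*Proof.* **Existence and uniqueness.** If $\phi$ is even and nondecreasing in $|y|$, then so is $\mu\mapsto\mathbb E\phi(\mu+Z)$, strictly so for $\phi=\zeta^2$. Hence $D=n$ has a unique solution $\varepsilon(\tau)$, which is continuous and nondecreasing in $\tau$. As $\tau\to\infty$ it tends to the value $\varepsilon_\infty$ defined by $d\,\mathbb EJ_{\varepsilon_\infty}(Z)=n$.

The function $W$ decreases in $\varepsilon$ and strictly decreases in $\tau$. So $W(\tau,\varepsilon(\tau))$ is strictly decreasing. It tends to $\infty$ as $\tau\to0$. As $\tau\to\infty$ it tends to
$$d\,\mathbb E\zeta_{\varepsilon_\infty}(Z)^2<d\,\mathbb E[Z\zeta_{\varepsilon_\infty}(Z)]=d-n.$$
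It therefore equals $d-n$ exactly once.

**Proof of (13).** First take $\theta=0$. We have $\mathbb EJ(Z)\le n/d\le1/\kappa$, so $\varepsilon\le C$. Then (12) gives $\varepsilon\le Cn/d$.

Let $\Delta_j=\eta(\mu_j+z_j)-\eta(\mu_j)$, which lies between $0$ and $z_j$. Since $\mathbb E\|U\|_2^2=D=n$,
$$|\sqrt M-\sqrt n|\le(\mathbb E\|\Delta\|_2^2)^{1/2},\qquad\mathbb E\|\Delta\|_2^2=n-\sum_j\mathbb E[\Delta_j(z_j-\Delta_j)]\le n.\tag{15}$$
Thus $M\le4n$. Choose a constant $K$ with $\zeta(K)\ge3$. Then $I_0=\{j:|\mu_j|\le K\}$ has at least $d/2$ elements.

By Lemma A.3(5),
$$n=D\le C\sum_j\omega(\mu_j)\le C(\varepsilon d+\varepsilon^{2/q}M).$$
So either $\varepsilon d\ge cn$ or $\varepsilon\ge c$. In both cases $\varepsilon\ge cn/d$.

If $j\in I_0$ and $z_j\in[K+2,K+3]$, then $[\mu_j,\mu_j+z_j]$ contains a unit subinterval of $[1,2K+3]$. By (12), $\Delta_j\ge c\varepsilon$ and $z_j-\Delta_j\ge c$. The sum in (15) is therefore at least $c\varepsilon d\ge c'n$, which gives $M\ge cn$.

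By (11), the bounds on $\varepsilon$ and $M$ extend to $|\theta|\le1$. The last bound in (13) follows from $\sum_j\omega(\mu_j)\le\varepsilon d+\varepsilon^{2/q}M$.

**Proof of (14).** We have $\partial_2D=\sum_j\mathbb E\,\partial_y\dot\eta(\mu_j+Z)$. By Lemma A.3(4,5) this is at most $Cn$. Restricting to $I_0$ and using (12) shows that it is at least $c\varepsilon d$. Next,
$$0\le-\partial_2W=2(p-1)\sum_j\mathbb E(J\zeta^2)(\mu_j+Z)\le CM+C\sum_j\omega(\mu_j)\le Cn.$$

The derivative $\partial_1D=\sum_j\mu_j\mathbb E[ZJ(\mu_j+Z)]$ is nonnegative by monotonicity. A term with $|\mu_j|\le1$ is at most $C\omega(\mu_j)$. For $|\mu_j|>1$, replace $J$ by $J-1$ and use Lemma A.3(6). Since $|\zeta(\mu_j)|\ge c$, the term is at most $C\zeta(\mu_j)^2$. Summing gives $\partial_1D\le Cn$.

Finally,
$$\partial_1W=2\sigma^2/\tau^2+2\sum_j\mu_j\,\mathbb E(\zeta\zeta')(\mu_j+Z).$$
It suffices to show that $a\,\mathbb E(\zeta\zeta')(a+Z)\asymp\zeta(a)^2$ for $a>0$. With $\varphi$ the standard normal density, oddness gives
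$$a\,\mathbb E(\zeta\zeta')(a+Z)=a\int_0^\infty(\zeta\zeta')(y)\,\varphi(y-a)\,(1-e^{-2ay})\,dy.$$
By Lemma A.3(3), the range $a+1\le y\le a+2$ contributes at least $c\min\{1,a^2\}\zeta(a+1)^2\ge c'\zeta(a)^2$. For $a\le1$, the upper bound follows from $\zeta\zeta'\le y$, $1-e^{-2ay}\le2ay$ and (12). For $a>1$, Lemma A.3(6) gives the upper bound $\mathbb E(\zeta(a)+2|Z|)^2\le C\zeta(a)^2$. ∎

#### A.1.5 Concentration for the empirical equations

**Lemma A.5 (localization).** Let $z\sim\mathcal N(0,I_{d+1})$ and $0<x\le1$. With probability at least $1-Ce^{-cnx^2}$, equations (8) have a solution with $|\theta|\le x$. With probability at least $1-Ce^{-cn}$,
$$\inf_{|\theta|\le1}\sum_j\big(J(1-J)\big)(\mu_j+z_j)\ge cn.$$

*Proof.* Let
$$\widehat\Phi(\theta)=\big(\|U\|_2^2-2\langle z,U\rangle+n,\ \langle z,U\rangle-n\big).$$
Its zeros solve (8), and its mean is $\Phi=(W-(d-n),\,D-n)$. Put $\mathcal R=\widehat\Phi-\Phi$.

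**Pointwise moments.** Let $F$ be one of $U,\partial_1U,\partial_2U$, viewed as a function of $z$. For $j\ge1$,
$$\partial_1U_j=-\mu_j(1-J(\mu_j+z_j)),\qquad\partial_2U_j=\dot\eta(\mu_j+z_j).$$
The coordinate $F_0$ is deterministic. By Lemma A.3(3,4),
$$\|F(0)\|_2^2\le M,\qquad|F_j(z)-F_j(0)|\le q\,|z_j|\,\bar J(\mu_j,z_j).$$
For $\partial_1U$, the second bound uses $0\le(yJ)'\le(q-1)J$ and the identity
$$\mu_j\big(J(\mu_j+z_j)-J(\mu_j)\big)=\big[yJ(y)\big]_{\mu_j}^{\mu_j+z_j}-z_jJ(\mu_j+z_j).$$

In $\langle U,F\rangle$ and $\langle z,F\rangle$, write each factor as its value at $z=0$ plus an increment. The terms linear in the increments are sums of independent variables. After centering, they are sub-Gaussian with norm $O(\sqrt M)$.

The terms quadratic in the increments are sums of independent variables $\chi_j$ with $|\chi_j|\le Cz_j^2\bar J(\mu_j,z_j)$. Since $\bar J\le1$, Lemma A.3(5) gives $\mathbb E|\chi_j|^l\le C^l\,l!\,\omega(\mu_j)$ for all integers $l\ge2$. Bernstein's inequality and (13) now give, for $m\ge4$ and $|\theta|\le1$,
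$$\big\|\,|\mathcal R(\theta)|+|\nabla\mathcal R(\theta)|\,\big\|_{L^m}\le C(\sqrt{nm}+m).$$

**Uniform bound.** By Morrey's inequality on the unit disc, $\sup|\mathcal R|$ is at most a constant times the $L^4(d\theta)$ norm of $|\mathcal R|+|\nabla\mathcal R|$. Hölder's inequality and Fubini's theorem therefore give the same moment bound for $\sup|\mathcal R|$. Fix a small constant $c_1>0$. Markov's inequality with $m=cnx^2$ gives
$$\mathbb P\big(\sup|\mathcal R|>c_1nx\big)\le Ce^{-cnx^2}.$$
If $cnx^2<4$, this holds by enlarging $C$.

**Solving the equations.** Since $\Phi(0)=0$, we have $\Phi(\theta)=A(\theta)\theta$ with $A(\theta)=\int_0^1\Phi'(t\theta)\,dt$. By (14), the diagonal entries of $A$ are positive and of order $n$. Its off-diagonal entries are $O(n)$ and have nonpositive product. Hence $\det A\ge cn^2$ and $\|A^{-1}\|\le C/n$.

If $\sup|\mathcal R|\le c_1nx$ with $c_1$ small enough, the continuous map $\theta\mapsto-A(\theta)^{-1}\mathcal R(\theta)$ sends the disc of radius $x$ into itself. By Brouwer's theorem it has a fixed point, which is a zero of $\widehat\Phi$.

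**Variance bound.** Let $K$ bound $|\mu_j|$ for $j\in I_0$ and $|\theta|\le1$. With probability at least $1-Ce^{-cd}$, at least $cd$ indices $j\in I_0$ have $z_j\in[K+1,K+2]$. By (12), each of them contributes at least $cn/d$, for every such $\theta$. ∎

### A.2 Proof of Theorem 3.2

Identity (5) was proved in Section A.1.1.

Suppose $\sigma>0$. Let $\mathcal G\subset\mathbb R^{d+1}$ be the set on which both conclusions of Lemma A.5 hold with $x=1$. For $z\in\mathcal G\cap T(\Omega)$, Lemma A.1 shows that the parameters $(\tau,\varepsilon)$ in Lemma A.2 satisfy $|\theta|\le1$. Hence $V\ge cn$, and $\mathcal L(z)\le C$ by (9).

Outside $\mathcal G$ we still have $\mathcal L\le C\sqrt n$, and $\mathcal G^c$ has Gaussian measure at most $Ce^{-cn}$. This proves the first inequality in (6), for the full vector $\hat z\in\mathbb R^{d+1}$. Apply it to the set where (8) has no solution with $|\theta|\le x$. Lemmas A.5 and A.1 then give the second inequality.

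For $\sigma=0$, fix $(X,\xi_0,w^\star)$ and let $\sigma\downarrow0$. The map $\lambda\mapsto X\psi(X^\top\lambda)$ is a continuous, positively homogeneous bijection, hence a homeomorphism. So $(\hat\tau,\hat\varepsilon,\hat z)$ converges a.s. to its value at $\sigma=0$.

By (13) and $w^\star\ne0$, the pairs $(\tau_\star,\varepsilon_\star)$ stay in a compact subset of $(0,\infty)^2$. By uniqueness they converge to the solution of (2) at $\sigma=0$. Fatou's lemma gives the second inequality in (6), and the first for open sets. Outer regularity of Gaussian measure extends the first to Borel sets. ∎

### A.3 Proof of Theorem 3.1

In this section $\mu=w^\star/\tau_\star$, and $\zeta,\eta,J,\omega$ are taken at $\varepsilon_\star$ unless marked otherwise. For $r<\infty$, put
$$k=(q-1)r\ge1,\qquad a_j=|\zeta(\mu_j)|,\qquad G(z)=\sum_{j=1}^d|\zeta(\mu_j+z_j)|^k.$$
Then
$$N_r^r=(\tau_\star\varepsilon_\star)^r\,\mathbb EG(g),\qquad\mathbb EG(g)\asymp d+\sum_ja_j^k.\tag{16}$$
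The upper bound uses $|\zeta(\mu_j+Z)|\le a_j+|Z|$. For the lower bound, $|\zeta(\mu_j+Z)|\ge\zeta(|\mu_j|+1)\ge\max\{a_j,c\}$ with probability at least $\mathbb P(Z\ge1)$.

**Part (a), $r<\infty$.** Let $F=(G/\mathbb EG)^{1/\ell}$, where $\ell=2$ if $2<k\le q$, and $\ell=k$ otherwise. We claim that $F$ is $C\delta_r$-Lipschitz.

If $\ell=k$, then $G^{1/k}$ is $d^{(1/k-1/2)_+}$-Lipschitz. By (16), $F$ is $Cd^{-1/\max\{2,k\}}$-Lipschitz. This suffices, because $k>q$ means $r>p$.

If $2<k\le q$, Lemma A.3(2) gives $|\zeta|^{k-2}(1-J)\le1+1/\varepsilon_\star$. Hence $\|\nabla G\|_2^2\le CG/\varepsilon_\star$, and $F$ has Lipschitz constant at most $C(\varepsilon_\star d)^{-1/2}\le C'n^{-1/2}$.

Since $\mathbb EF(g)^\ell=1$, Gaussian concentration gives $|\mathbb EF(g)-1|\le C\delta_r$, and then
$$\mathbb P(|F(g)-1|>x)\le Ce^{-cx^2/\delta_r^2}.$$
Let $I=\{j:|\mu_j|>1\}$, so that $|I|\le CM\le C'n$. By Theorem 3.2, with probability at least $1-Ce^{-cx^2/\delta_r^2}$,
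$$|F(\hat z)-1|\le x,\qquad\|\hat z_I\|_2\le C\sqrt n,\qquad|\hat\theta|\le\frac x{\delta_r\sqrt n}\le x.$$

On this event, let $z'_j=e^{-\hat\theta_1}\hat z_j$ for $j\in I$, and $z'_j=\hat z_j$ otherwise. Then $\|z'-\hat z\|_2\le Cx/\delta_r$, so $F(z')=1+O(x)$. The number $e^{\hat\theta_1}\mu_j+\hat z_j$ equals $e^{\hat\theta_1}(\mu_j+z_j')$ on $I$, and equals $\mu_j+z'_j+O(x)$ off $I$. By (11),
$$\hat b_j=\zeta_{\hat\varepsilon}(e^{\hat\theta_1}\mu_j+\hat z_j)=e^{O(x)}\zeta(\mu_j+z_j')+O(x).$$
Since $d\le C\,\mathbb EG$, it follows that $\|\hat b\|_k=(1+O(x))(\mathbb EG)^{1/k}$. Therefore
$$\|\widehat w\|_r=\hat\tau\hat\varepsilon\,\|\hat b\|_k^{q-1}=(1+O(x))N_r.$$
Rescaling $x$ by a constant gives the statement.

**Part (a), $r=\infty$.** By convexity and symmetry, $A=\mathbb E\|\mu+g\|_\infty$ is at least $\|\mu\|_\infty$ and at least $\mathbb E\|g\|_\infty$. So
$$A\asymp\|\mu\|_\infty+\sqrt{\log d}.\tag{17}$$
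By Gaussian concentration and Theorem 3.2, with probability at least $1-Ce^{-cx^2/\delta_\infty^2}$ we have $|\hat\theta|\le x$ and $\big|\|\mu+\hat z\|_\infty-A\big|\le xA$. Then $\|w^\star/\hat\tau+\hat z\|_\infty=(1+O(x))A$. Now apply (11) to
$$\|\widehat w\|_\infty=\hat\tau\,\eta_{\hat\varepsilon}\big(\|w^\star/\hat\tau+\hat z\|_\infty\big)$$
and rescale $x$.

**Part (b).** Let $\bar\varepsilon=n/(m_qd)$. The function $M(\cdot,\bar\varepsilon)$ decreases strictly from $\infty$ to $0$, so $M(\bar\tau,\bar\varepsilon)=n$ has a unique solution $\bar\tau$. We claim that
$$\bar w=\bar\tau\,\eta_{\bar\varepsilon}(w^\star/\bar\tau),\qquad\rho=\sqrt n\,\bar\tau.\tag{18}$$
Indeed, the vector $w=\bar\tau\eta_{\bar\varepsilon}(w^\star/\bar\tau)$ satisfies $\sigma^2+\|w-w^\star\|_2^2=n\bar\tau^2$ and
$$w^\star-w=\bar\tau^{2-p}\bar\varepsilon^{1-p}\nabla f(w)=(\sqrt n\,\bar\tau)^{2-p}(n_\star/n)^{p/2}\nabla f(w).$$
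This is the stationarity condition of the strictly convex program (3). Consequently,
$$\bar N_r^r=(\bar\tau\bar\varepsilon)^r\Big(\sum_j|\zeta_{\bar\varepsilon}(w_j^\star/\bar\tau)|^k+m_kd\Big).\tag{19}$$

*Comparing $\varepsilon_\star$ with $\bar\varepsilon$.* From $|\zeta(Z)-Z|\le\varepsilon_\star|Z|^{q-1}$ we get
$$\mathbb EJ(Z)=\mathbb E[Z\eta(Z)]=m_q\varepsilon_\star+O(\varepsilon_\star^2),\qquad\mathbb E|\zeta(Z)|^k=m_k+O(\varepsilon_\star).$$
We also have
$$0\le\mathbb EJ(\mu_j+Z)-\mathbb EJ(Z)\le C\varepsilon_\star^{2/q}a_j^2.$$
For $|\mu_j|>1$ this follows from Lemma A.3(5) and $a_j\ge c$. For $|\mu_j|\le1$ it follows from (12), because $t\mapsto\mathbb EJ(t+Z)$ is even and has second derivative $\mathbb E[(Z^2-1)J(t+Z)]=O(\varepsilon_\star)$ on $[-1,1]$. Summing over $j$ and using $D=n$ and (13), we obtain
$$\varepsilon_\star/\bar\varepsilon=1+O(\bar\varepsilon^{2/q}).$$

*Comparing $\tau_\star$ with $\bar\tau$.* By Lemma A.3(5),
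$$\mathbb E\|\Delta\|_2^2\le C\sum_j\omega(\mu_j)^2\le C(\varepsilon_\star^2d+\varepsilon_\star^{2/q}M)\le Cn\bar\varepsilon^{2/q}.$$
So (15) gives $M(\tau_\star,\varepsilon_\star)/n=1+O(\bar\varepsilon^{1/q})$. This ratio and $\varepsilon_\star/\bar\varepsilon$ are both of order one by (13), so their logarithms are $O(\bar\varepsilon^{1/q})$.

By Lemma A.3(3,4), the derivative of $\log M$ in $\log(1/\tau)$ is at least $2(p-1)$, and its derivative in $\log\varepsilon$ lies in $[-2,0]$. Hence
$$|\log(\tau_\star/\bar\tau)|+|\log(\varepsilon_\star/\bar\varepsilon)|\le C\bar\varepsilon^{1/q}.\tag{20}$$

*Separating spike and bulk.* For each $j$,
$$\big|\mathbb E|\zeta(\mu_j+Z)|^k-\mathbb E|\zeta(Z)|^k-a_j^k\big|\le C\big(a_j+a_j^{\max\{1,k-1\}}\big).$$
For $|\mu_j|\le1$, the first two terms differ by $O(|\mu_j|)=O(a_j)$, and $a_j^k\le a_j$. For $|\mu_j|>1$, the first and third terms differ by $O(1+a_j^{k-1})$, the second is $O(1)$, and $a_j\ge c$.

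By Cauchy–Schwarz, $\sum_ja_j\le\sqrt{dM}\le Cd\,\bar\varepsilon^{1/2}$. If $k>2$, Hölder's inequality gives
$$\sum_ja_j^{k-1}\le\Big(\sum_ja_j\Big)^{\frac1{k-1}}\Big(\sum_ja_j^k\Big)^{\frac{k-2}{k-1}}\le C\bar\varepsilon^{\frac1{2k}}\Big(d+\sum_ja_j^k\Big).$$
Together with (16), these bounds show that
$$\Big|\log\frac{\mathbb EG}{\sum_ja_j^k+m_kd}\Big|\le C\bar\varepsilon^{1/(2k)}.$$
Now compare (16) with (19), using (20) and (11). Since $1/(2k)=(p-1)/(2r)\le1/q$, this proves (b) for $r<\infty$.

For $r=\infty$, (17), (20) and (11) give
$$N_\infty\asymp\bar\tau\eta_{\bar\varepsilon}(\|w^\star\|_\infty/\bar\tau)+\bar\tau\eta_{\bar\varepsilon}(\sqrt{\log d}).$$
The claim follows from (18) and Lemma A.3(1).

**Part (c).** Identity (18) and Lemma A.3(1) give the formula for $|\bar w_j|$. They also give
$$|w_j^\star-\bar w_j|\asymp\min\{|w_j^\star|,\ \rho^{2-p}(L|w_j^\star|)^{p-1}\}.$$
Square and sum over $j$, and write $A_S=L\|w_S^\star\|_{2(p-1)}$. Then
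$$\rho\asymp\sigma+\min_S\big\{\rho^{2-p}A_S^{p-1}+\|w^\star_{S^c}\|_2\big\}.$$
For a minimizing $S$, this forces $\sigma$, $A_S$ and $\|w^\star_{S^c}\|_2$ all to be $O(\rho)$. For any $S$, it forces at least one of them to be at least $c\rho$. These two facts prove the formula for $\rho$. ∎

### A.4 Proofs of the corollaries

For the flat target, minimize over subsets $S$ of the support in Theorem 3.1(c). If $|S|\le s/2$, then $\|w^\star_{S^c}\|_2\asymp1$. If $|S|>s/2$, then $L\|w_S^\star\|_{2(p-1)}\asymp Ls^{(q-2)/2}=(n_s/n)^{q/2}$. The empty set and the full support attain these two orders, so
$$\rho\asymp\sigma+\min\{1,(n_s/n)^{q/2}\}.$$
On the support,
$$|\bar w_j|\asymp s^{-1/2}\min\{1,(n/n_s)^{q/2}\rho^{2-q}\}\asymp s^{-1/2}\min\{1,(n/n_s)^{q/2}\},$$
because $\rho\asymp1$ for $n\le n_s$ and $\rho\le C$ always. Substituting in (4) and applying Theorem 3.1(a,b) gives the first claim of Corollary 4.2.

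When $\sigma=0$, the vector $\bar w=w^\star/(1+(n_s/n)^{q/2})$ satisfies the stationarity condition of (3). Substituting it in (4) gives the second claim.

Taking $s=1$ gives the three regimes of Corollary 4.1. Under the stated scalings $n\ge n_\star$ eventually, and the bulk term is of order $n$ raised to the power
$$\frac\nu r-\min\Big\{\frac1{2(p-1)},\ \nu+\gamma-\frac12\Big\}=\nu\Big(\frac1r-\frac1{r_\star}\Big).\qquad∎$$
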